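# Short Proofs of Expectation Bounds for Coupled Spectral Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of coupled tensor completion by Wimalawarne and Mamitsuka (2018) rests on a bound for the expected coupled spectral norm of two tensors with independent, zero-mean entries. Its proof uses Gaussian concentration and a long case analysis of sparse and spread vectors. In this paper, we give a short elementary proof, which rounds all test vectors to the same dyadic lattices and counts lattice points. It covers the full parameter range of the original theorem and has an explicit constant. For entries that also lie in $[-1,1]$, we give a still shorter proof by averaging. This recovers the Rademacher complexity bounds for coupled completion with Lipschitz losses, with one rank index corrected.

## 1 Introduction

Wimalawarne and Mamitsuka (2018), abbreviated WM, proposed coupled nuclear norms for completing two tensors that share a mode. Their central estimate is their Theorem 4, which bounds the expected coupled spectral norm in terms of the largest fibers and entries of the two tensors. They specialize it to entries in $\{-1,0,1\}$ (their Theorem 5) and then derive excess risk bounds, stated as bounds on Rademacher complexity (their Theorems 1, 2 and 6).

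Their proof splits every test vector into a sparse part and a spread part. It then treats sparse, spread and mixed tuples separately, with a sum over scales for each spread vector.

In this paper, we avoid these cases by rounding all test vectors at one common mesh $\delta$. After symmetrization, a rounding step has standard deviation of order $\delta$ times the largest fiber norm. The logarithm of the number of possible steps is of order $\delta^{-2}$, up to a logarithmic factor. The mesh therefore cancels in the bound for a finite maximum, and a single sum over meshes proves their Theorem 4. Our spectral norm bounds use no probabilistic inequality other than Jensen's.

We use the following notation. Tensors are real and have dimension $n$ in every mode. We write $B$ for the Euclidean unit ball of $\mathbb R^n$, $\circ$ for the entrywise product, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The spectral norm of a $K$-mode tensor is

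$$\|\mathcal A\|_2=\max_{x_1,\dots,x_K\in B}\langle\mathcal A,x_1\otimes\cdots\otimes x_K\rangle .$$

A fiber is a vector obtained by fixing all indices but one. Let $\alpha(\mathcal A)$ be the largest Euclidean norm of a fiber in any mode, and let $\beta(\mathcal A)$ be the largest absolute entry. Note that $\alpha(\mathcal A)\le\sqrt n\,\beta(\mathcal A)$.

## 2 Related Work

In this section, we review other approaches and identify the ideas that we borrow.

The closest earlier result is that of Nguyen et al. (2015), whose proof WM adapt. It builds on Latała (2005) and uses the case analysis described above.

Sharper fiber bounds are now known for Gaussian tensors. Boedihardjo (2024) combines the Slepian–Fernique inequality, generic chaining, an embedding of ultrametrics and Maurey's empirical method. Dai and Wang (2026) obtain two-sided bounds for fixed $K$, using a contraction principle for generic chaining, the dual Sudakov inequality and a localization argument. We do not recover these sharper results. We show that the theorem of WM needs none of those tools.

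Other results address different settings. The bounds of Bandeira et al. (2024), and the short PAC-Bayesian argument of Aden-Ali (2025), contain terms from higher-dimensional slices. These terms grow as a power of $n$ even for diagonal tensors. Lucca and Pesenti (2026) and Lin and Lu (2026) treat sparse or identically distributed entries.

For uniformly sub-Gaussian entries, Tomioka and Suzuki (2014) obtained the order $\sqrt{Kn\ln K}$ by a covering argument, so the rate in our Theorem 3 is known. Our proof of it replaces the net and the union bound by one average. Comparing a maximum with an average over random test vectors is an established idea (Barvinok, 2002; He et al., 2014). Dartois and McKenna (2026) apply it to random tensors through high moments.

The ingredients of our rounding proof also have precedents:

- Summing successive approximations is classical chaining (Dudley, 1967).
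- Lattice discretization of the ball appears in Friedman et al. (1989).
- Lemma 1 is the usual finite maximal inequality (Massart, 2000).
- Mode-by-mode estimates like Lemma 2 occur in Boedihardjo (2024, Lemma 2.1) and Dai and Wang (2026, Lemma 2.5).
- Lemma 3 is an explicit $\ell_\infty$ entropy bound of the type in Schütt (1984), proved by a standard generating function count.

Our contribution is the combination of these elementary steps into a proof of the whole theorem.

## 3 Expectation of Coupled Spectral Norms

In this section, we state the spectral norm bounds and then prove them. Let $\mathcal T$ and $\mathcal U$ have $K$ and $K'$ modes and be coupled on the first mode. For $a,b>0$, the quantity studied by WM is

$$Z=\max_{x,\,y_k,\,z_k\in B}\Big\{a\langle\mathcal T,x\otimes y_2\otimes\cdots\otimes y_K\rangle+b\langle\mathcal U,x\otimes z_2\otimes\cdots\otimes z_{K'}\rangle\Big\}.$$

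They write it in three-mode notation in their equation (25). Clearly,

$$Z\le a\|\mathcal T\|_2+b\|\mathcal U\|_2. \tag{1}$$

We always bound the right-hand side of (1), so no independence between $\mathcal T$ and $\mathcal U$ is needed.

The first theorem is Theorem 4 of WM, with their constant $c_1$ equal to $7$. Their additional condition $(K+K'-3)\eta n\ln(5e/\eta)\ge1$ is not required.

**Theorem 1.** *Let $K,K'\ge2$, and let each of $\mathcal T$ and $\mathcal U$ have independent, zero-mean entries. For every $\eta\in(0,1]$, with $L=\log_2(1/\eta)$,*

$$
\begin{aligned}
\mathbb EZ\le 7\sqrt{2\pi}\Big[&a2^{3K+K'}L^{K-1}\,\mathbb E\alpha(\mathcal T)+b2^{K+3K'}L^{K'-1}\,\mathbb E\alpha(\mathcal U)\\
&+a2^{K-1}\sqrt{\eta n}\,\mathbb E\beta(\mathcal T)+b2^{K'-1}\sqrt{\eta n}\,\mathbb E\beta(\mathcal U)\Big]\sqrt{8(K+K'-3)\ln(5e/\eta)}.
\end{aligned}
$$

We derive it from a bound for one tensor, in which the power of the logarithm does not grow with $K$.

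**Theorem 2.** *Let $\mathcal T$ be a $K$-mode tensor with independent, zero-mean entries. For every $\eta\in(0,1]$, with $L=\log_2(1/\eta)$,*

$$\mathbb E\|\mathcal T\|_2\le\sqrt{8K\ln(3e/\eta)}\,\Big[\sqrt{\eta n}\,\mathbb E\beta(\mathcal T)+K(L+5)\,\mathbb E\alpha(\mathcal T)\Big].$$

For bounded entries, the choice $\eta=1$ already gives the order $K^{3/2}\sqrt n$. A direct argument gives the next theorem, which is all that the excess risk bounds need.

**Theorem 3.** *Let $\mathcal T$ be a $K$-mode tensor with independent, zero-mean entries in $[-1,1]$. Then*

$$\mathbb E\|\mathcal T\|_2\le\sqrt{8Kn\ln(4K)}\le4K\sqrt n .$$

*If the entries of $\mathcal U$ satisfy the same assumptions, then $\mathbb EZ\le4(aK+bK')\sqrt n$.*

For $n\ge2$ and $k\ge1$, we have

$$2^k(\ln n)^{k-1/2}\ge(2\ln2)^k\ge1. \tag{2}$$

Hence, for $n\ge2$, Theorem 3 gives Theorem 5 of WM with $c_3=4$:

$$\mathbb EZ\le4\cdot2^{3K+K'}\sqrt n\,\Big[aK(\ln n)^{K-1/2}+bK'(\ln n)^{K'-1/2}\Big].$$

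Their statement inherits independence and zero mean from their Theorem 4. It also presupposes $n\ge2$, since its right-hand side vanishes at $n=1$.

### 3.1 Bounding by Rademacher Symmetrization

We first reduce Theorem 2 to a fixed tensor with random signs. Let $\mathcal T'$ be an independent copy of $\mathcal T$, and let $\mathcal E$ be a tensor of independent uniform signs, independent of both. Jensen's inequality and the symmetry of the independent entries of $\mathcal T-\mathcal T'$ give

$$\mathbb E\|\mathcal T\|_2\le\mathbb E\|\mathcal T-\mathcal T'\|_2=\mathbb E\|\mathcal E\circ(\mathcal T-\mathcal T')\|_2\le2\,\mathbb E\|\mathcal E\circ\mathcal T\|_2. \tag{3}$$

We fix a value $\mathcal A$ of $\mathcal T$ and write $\mathcal H=\mathcal E\circ\mathcal A$, $\alpha=\alpha(\mathcal A)$ and $\beta=\beta(\mathcal A)$.

**Lemma 1.** *Let $F$ be a finite nonempty set of tensors with $\|\mathcal A\circ\mathcal X\|_{\mathrm F}\le s$ for all $\mathcal X\in F$. Then*

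$$\mathbb E\max_{\mathcal X\in F}\langle\mathcal H,\mathcal X\rangle\le s\sqrt{2\ln|F|}.$$

*Proof.* Denote the left-hand side by $M$. For $t>0$, Jensen's inequality and $\cosh u\le e^{u^2/2}$ give

$$e^{tM}\le\sum_{\mathcal X\in F}\prod_{\mathbf i}\cosh(t\mathcal A_{\mathbf i}\mathcal X_{\mathbf i})\le|F|\,e^{t^2s^2/2}.$$

Take logarithms and optimize over $t$. □

### 3.2 Control of Rounding Errors

The next lemma shows that the largest fiber controls the effect of a small change in every coordinate.

**Lemma 2.** *Let $\mathcal X=x_1\otimes\cdots\otimes x_K$ and $\mathcal Y=y_1\otimes\cdots\otimes y_K$, where $x_k,y_k\in B$ and $\|x_k-y_k\|_\infty\le\delta$ for all $k$. Then*

$$\|\mathcal A\circ\mathcal X\|_{\mathrm F}\le\beta,\qquad\|\mathcal A\circ(\mathcal X-\mathcal Y)\|_{\mathrm F}\le K\alpha\delta.$$

*Proof.* The first bound follows from $\|\mathcal X\|_{\mathrm F}\le1$. For the second, replace one factor at a time. This writes $\mathcal X-\mathcal Y$ as a sum of $K$ tensors $w_1\otimes\cdots\otimes w_K$. In the $k$th of them, $\|w_k\|_\infty\le\delta$ and the other factors lie in $B$. Summing over the index $i_k$ first, we obtain

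$$\sum_{i_1,\dots,i_K}\mathcal A_{i_1,\dots,i_K}^2\prod_{m=1}^K w_m(i_m)^2\le\delta^2\alpha^2\prod_{m\ne k}\|w_m\|_2^2\le\delta^2\alpha^2.$$

The triangle inequality gives the claim. □

### 3.3 Control of Lattice Points

We now count the rounded vectors. For $j\ge0$, define

$$\delta_j=\frac{2^{-j}}{\sqrt{\eta n}},\qquad N_j=B\cap\delta_j\mathbb Z^n,\qquad h_j=\delta_j^2\ln|N_j|,\qquad \ell=\ln(3e/\eta).$$

**Lemma 3.** *For all $j\ge0$, we have $h_j\le\min\{\ell,\;3\cdot2^{-j}/\eta\}$.*

*Proof.* If $z\in\mathbb Z^n$ and $\delta_jz\in B$, then $\|z\|_1\le\|z\|_2^2\le\delta_j^{-2}$. Thus, for every $u>0$,

$$|N_j|\,(1+u)^{-1/\delta_j^2}\le\sum_{z\in\mathbb Z^n}(1+u)^{-\|z\|_1}=(1+2/u)^n\le e^{2n/u}.$$

Choose $u=2^{1-j}/\eta$. Since $n\delta_j^2=4^{-j}/\eta$, this gives

$$h_j\le\ln(1+2^{1-j}/\eta)+2^{-j}.$$

As $\eta\le1$, the right-hand side is at most $\ln(3/\eta)+1=\ell$. By $\ln(1+u)\le u$, it is also at most $3\cdot2^{-j}/\eta$. □

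### 3.4 Final Bounds

We first combine the three lemmas.

*Proof of Theorem 2.* For $x\in B$, let $\pi_jx$ be obtained by rounding each coordinate toward zero to a multiple of $\delta_j$. Then $\pi_jx\in N_j$ and $\pi_jx\to x$. Since $\delta_{j-1}=2\delta_j$, we also have

$$\pi_{j-1}x=\pi_{j-1}(\pi_jx),\qquad\|\pi_jx-\pi_{j-1}x\|_\infty\le\delta_j. \tag{4}$$

Given $x_1,\dots,x_K\in B$, put $\mathcal X_j=\pi_jx_1\otimes\cdots\otimes\pi_jx_K$, so that

$$x_1\otimes\cdots\otimes x_K=\mathcal X_0+\sum_{j\ge1}(\mathcal X_j-\mathcal X_{j-1}).$$

By (4), the term of index $j$ is determined by $(\pi_jx_1,\dots,\pi_jx_K)$. It therefore takes at most $|N_j|^K$ values as the vectors vary.

Take the inner product with $\mathcal H$ and maximize each term separately. Each maximum is nonnegative, because the vectors may be zero, so we can take expectations term by term. By Lemma 2, we may apply Lemma 1 with $s=\beta$ for $j=0$ and with $s=K\alpha\delta_j$ for $j\ge1$. This yields

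$$\mathbb E\|\mathcal H\|_2\le\sqrt{2K}\,\Big[\beta\sqrt{\eta n}\sqrt{h_0}+K\alpha\sum_{j\ge1}\sqrt{h_j}\Big].$$

We use the first bound of Lemma 3 for $j\le L$ and the second for $j>L$. Then $h_0\le\ell$ and, since $\ell>2$,

$$\sum_{j\ge1}\sqrt{h_j}\le L\sqrt\ell+\frac{\sqrt3}{1-2^{-1/2}}\le L\sqrt\ell+6\le(L+5)\sqrt\ell.$$

Averaging over $\mathcal A=\mathcal T$ and applying (3) proves the theorem. □

The coupled bound now requires only a comparison of constants.

*Proof of Theorem 1.* If $\eta\le1/2$, then $L\ge1$ and $L+5\le6L^{K-1}$. If $\eta>1/2$, then $(L+5)\alpha(\mathcal T)\le6\sqrt n\,\beta(\mathcal T)\le9\sqrt{\eta n}\,\beta(\mathcal T)$. In both cases, Theorem 2 gives

$$\mathbb E\|\mathcal T\|_2\le10K\Big[L^{K-1}\,\mathbb E\alpha(\mathcal T)+\sqrt{\eta n}\,\mathbb E\beta(\mathcal T)\Big]\sqrt{8K\ln(5e/\eta)}.$$

Use $K\le2^{K-1}\le2^{3K+K'}$ for the leading factor and $K\le3(K+K'-3)$ under the last square root. Treat $\mathcal U$ in the same way and add the two bounds according to (1). The result follows from $10\sqrt3<7\sqrt{2\pi}$. □

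The condition on $\eta$ in WM formally also allows a vector coupled to a tensor with at least three modes. The same conclusion holds there, with $L^0=1$. The proof for the tensor is unchanged, and a vector $v$ satisfies $\|v\|_2=\alpha(v)$.

The last proof uses none of the preceding steps.

*Proof of Theorem 3.* Let $\rho=1/(4K)$, and let $y_1,\dots,y_K$ be uniform on $B$, independent of each other and of $\mathcal T$. For every $v\in\mathbb R^n$,

$$\mathbb P\big(\langle v,y_k\rangle\ge(1-2\rho)\|v\|_2\big)\ge\rho^n. \tag{5}$$

This is trivial for $v=0$. Otherwise the event contains the ball of radius $\rho$ centered at $(1-\rho)v/\|v\|_2$, which lies in $B$.

Fix $\mathcal T$ and vectors $x_1,\dots,x_K$ attaining $\|\mathcal T\|_2$, and replace $x_k$ by $y_k$ for $k=1,\dots,K$ in turn. Step $k$ changes a value $\langle v,x_k\rangle\le\|v\|_2$ into $\langle v,y_k\rangle$, where $v$ is determined by the earlier steps. By (5), with conditional probability at least $\rho^n$, the new value is at least $1-2\rho$ times the old one. Since $(1-2\rho)^K\ge1/2$, we obtain, for $t>0$,

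$$\rho^{Kn}e^{t\|\mathcal T\|_2/2}\le\mathbb E_y\,e^{t\langle\mathcal T,\,y_1\otimes\cdots\otimes y_K\rangle}.$$

By convexity, each entry satisfies $\mathbb Ee^{u\mathcal T_{\mathbf i}}\le\cosh u\le e^{u^2/2}$. As $\|y_1\otimes\cdots\otimes y_K\|_{\mathrm F}\le1$, the right-hand side has expectation at most $e^{t^2/2}$. Jensen's inequality now gives

$$\mathbb E\|\mathcal T\|_2\le t+\frac{2Kn\ln(4K)}{t}.$$

Choose $t=\sqrt{2Kn\ln(4K)}$. The remaining claims follow from $\ln(4K)\le2K$ and (1). □

## 4 Excess Risk Bounds

In this section, we recover the completion bounds from Theorem 3. The reduction by contraction and duality is the one used by WM.

Let $\mathcal X$ and $\mathcal Y$ be data tensors with $K$ and $K'$ modes. Let $\mathrm S$ and $\mathrm P$ be their sets of sampled positions, regarded as disjoint and not both empty. The tensors $\Sigma$ and $\Sigma'$ have independent uniform signs at these positions and zeros elsewhere. For a nonempty hypothesis class $\mathsf W$ and a loss $l$, the Rademacher complexity is

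$$R_{\mathrm S,\mathrm P}=\frac1{|\mathrm S\cup\mathrm P|}\,\mathbb E\sup_{(\mathcal W,\mathcal V)\in\mathsf W}\Big[\sum_{\mathbf i}\Sigma_{\mathbf i}\,l(\mathcal X_{\mathbf i},\mathcal W_{\mathbf i})+\sum_{\mathbf j}\Sigma'_{\mathbf j}\,l(\mathcal Y_{\mathbf j},\mathcal V_{\mathbf j})\Big].$$

The nuclear norm $\|\mathcal W\|_*$ is the infimum of $\sum_m|\gamma_m|$ over all expansions of $\mathcal W$ into unit rank-one tensors with weights $\gamma_m$. In particular, $\langle\Sigma,\mathcal W\rangle\le\|\Sigma\|_2\|\mathcal W\|_*$.

**Theorem 4.** *Suppose that $l$ is $\Lambda$-Lipschitz in its second argument, and that $\|\mathcal W\|_*\le a$ and $\|\mathcal V\|_*\le b$ throughout $\mathsf W$. Then*

$$R_{\mathrm S,\mathrm P}\le\frac{4\Lambda(aK+bK')\sqrt n}{|\mathrm S\cup\mathrm P|}.$$

*In particular, for $n\ge2$,*

$$R_{\mathrm S,\mathrm P}\le\frac{4\Lambda\sqrt n}{|\mathrm S\cup\mathrm P|}\Big[a2^{3K+K'}K(\ln n)^{K-1/2}+b2^{K+3K'}K'(\ln n)^{K'-1/2}\Big]. \tag{6}$$

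*Proof.* We use the contraction lemma (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). It states that, for a nonempty bounded set $\Theta\subset\mathbb R^m$, $\Lambda$-Lipschitz functions $\phi_i:\mathbb R\to\mathbb R$ and independent uniform signs $\epsilon_i$,

$$\mathbb E\sup_{\theta\in\Theta}\sum_i\epsilon_i\phi_i(\theta_i)\le\Lambda\,\mathbb E\sup_{\theta\in\Theta}\sum_i\epsilon_i\theta_i.$$

It follows that

$$|\mathrm S\cup\mathrm P|\,R_{\mathrm S,\mathrm P}\le\Lambda\,\mathbb E\sup_{\mathsf W}\big[\langle\Sigma,\mathcal W\rangle+\langle\Sigma',\mathcal V\rangle\big]\le\Lambda\big(a\,\mathbb E\|\Sigma\|_2+b\,\mathbb E\|\Sigma'\|_2\big).$$

Theorem 3 gives the first claim, and (2) gives the second. □

A sum of $r$ unit rank-one tensors with weights in $[0,C]$ has nuclear norm at most $rC$. With the ranks and weight bounds of WM, their results are therefore the following instances of (6).

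| Result of WM | $a$ | $b$ |
|---|---|---|
| Theorem 1 | $rB_{\mathcal W}$ | $rB_{\mathcal V}$ |
| Theorem 2 | $r_1B_{\mathcal W_1}+r_2B_{\mathcal W_2}$ | $r_1B_{\mathcal V}$ |
| Theorem 6 | $r_1B_{\mathcal W_1}+r_2B_{\mathcal W_2}$ | $r_1B_{\mathcal V_1}+r_3B_{\mathcal V_2}$ |

The second row differs from their printed bound in one index. Their proof of Theorem 2 assumes that $\mathcal V$ has rank $r_1$ and derives $\|\mathcal V\|_*\le r_1B_{\mathcal V}$, but its last displays contain $r_2B_{\mathcal V}$. We read this as a misprint and have proved the version with $r_1B_{\mathcal V}$. The printed version follows when $r_1\le r_2$.

## 5 Conclusion

We proved the coupled spectral norm bound of WM for independent, zero-mean entries from one rounding estimate, one lattice count and one sum over meshes. For small $\eta$, the proof also lowers the power of $\ln(1/\eta)$ in the fiber term from $K-1/2$ to $3/2$, and its constants are polynomial in $K$. For Lipschitz losses, the Rademacher complexity bounds follow from a single averaging step together with contraction and duality, with no logarithm of $n$.
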